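# Approximating Bipartite Matching Problems with General Delta-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a bipartite graph with a matroid on one vertex side and a delta-matroid on the other, we seek a maximum weight matching whose end vertices are independent on the first side and feasible on the second. Kakimura and Takamatsu solved the cardinality version for a class of linear constraints, and showed that in general it cannot be solved with polynomially many oracle calls.

This paper gives a deterministic polynomial-time approximation scheme for nonnegative weights. It applies to every matroid and every delta-matroid, provided that both are given by oracles and one feasible set of the delta-matroid is known. A $(1-\varepsilon)$-approximation takes $n^{O(1/\varepsilon)}$ oracle calls, and the order of the exponent is optimal. If the matroid is replaced by direct sums of any fixed delta-matroid that is not the independent set family of a matroid, then every positive approximation ratio for the weighted problem requires exponentially many calls. In the same model, we also obtain an approximation scheme for delta-covering with nonnegative weights.

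**Keywords:** constrained matching, delta-matroid, approximation scheme, matroid intersection

## 1 Introduction

A *matching* in a graph $G=(V,E)$ is a set $M$ of pairwise disjoint edges, and $\partial M$ denotes the set of vertices that it covers. In the *matroid matching problem*, $\partial M$ has to be independent in a given matroid. Lovász [18] solved this problem for linear matroids, whereas general matroids require exponentially many oracle calls [13, 18]. Lee, Sviridenko, and Vondrák [17] gave a polynomial-time approximation scheme (PTAS) for the cardinality version. For the weighted version, Soto [20] gave a PTAS for strongly base orderable matroids, and Hajiaghayi and Mittal [11] recently gave one for all matroids.

A *delta-matroid* [2] consists of a finite set $V$ and a nonempty family $\mathcal F\subseteq 2^V$ of *feasible* sets with the following property, in which $v=u$ is allowed.

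**(DM)** If $F,F'\in\mathcal F$ and $u\in F\triangle F'$, then $F\triangle\{u,v\}\in\mathcal F$ for some $v\in F\triangle F'$.

It is *even* if all feasible sets have sizes of the same parity.

Kakimura and Takamatsu [14] introduced the *delta-matroid matching problem*, in which $\partial M$ has to be feasible. They singled out the case of a bipartite graph $G=(V^+,V^-;E)$ with a delta-matroid on $V^-$ and a matroid on $V^+$. We call this the *bipartite delta-matroid matching problem*. They found a maximum cardinality solution when the matroid is linear and the delta-matroid is a projection of an untwisted linear one. They also proved that the problem is intractable in the oracle model if either constraint is arbitrary [14, Table 1]. Koana and Wahlström [15] later gave a randomized algorithm for projected linear delta-matroids on arbitrary graphs. For constraints given by oracles, the existence of a solution in the bipartite case can be decided by an algorithm of Feder and Ford [8].

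In this paper, we ask how well the intractable cases can be approximated. To our knowledge, this has not been studied. The approximation schemes above work with solutions that are closed under taking subsets, and this property is lost here. A delta-matroid may force a vertex to be covered, either always or because some other vertex is covered.

Our main result is that the bipartite problem with nonnegative weights has a PTAS for every matroid and every delta-matroid (Theorem 5.1). Throughout, a matroid is given by an independence oracle, and a delta-matroid by a membership oracle together with one feasible set. The delta-matroid need not be even, and the empty set need not be feasible. Weighted matroid matching is the special case in which the feasible sets are the unions of given disjoint pairs. As in [11], the exponent of the running time is linear in $1/\varepsilon$.

We further show that matroids are exactly the delta-matroid constraints on $V^+$ for which this is possible, in the following sense. Disjoint copies of any other delta-matroid make the weighted problem inapproximable (Theorem 5.4). We also derive a PTAS for the delta-covering problem of Bouchet [5] with nonnegative weights, and a bicriteria scheme for feasible instances of cardinality delta-matroid matching in arbitrary graphs.

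The outer loop of our algorithm is due to Hajiaghayi and Mittal [11]. They lower a common price on all elements, give the selected elements a small bonus, and maintain an exact optimum for the modified weights. Two new ingredients are needed for delta-matroids.

The first is that adjacent vertices of the solution polytope differ in cardinality by at most two (Theorem 3.1). The corresponding property in [11] is derived from the aggregation theorem of Kobayashi, Murota, and Tanaka [16], which assumes constant parity. We give a direct proof without that assumption. The second is a way to find exchanges of unbounded size, which are now unavoidable (Example 3.3). We perturb the weights so that an exchange changes only a few elements whose weight reaches the price. All its remaining elements are then recovered by weighted matroid intersection.

Section 2 collects facts on polytopes and delta-matroids. Section 3 proves the adjacency theorem and gives examples, and Section 4 presents the algorithm. Section 5 treats bipartite matching, including the lower bounds. Section 6 turns to problems on two delta-matroids.

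## 2 Polytopes and delta-matroids

### 2.1 Set families and adjacency

For $c:N\to\mathbb R$ and $X\subseteq N$, we write $c(X)=\sum_{v\in X}c(v)$. Two distinct members of a family $\mathcal A\subseteq 2^N$ are *adjacent* if they are the only maximizers in $\mathcal A$ of some weight function. Equivalently, their characteristic vectors span an edge of the convex hull of the characteristic vectors of $\mathcal A$. For $A\subseteq B\subseteq N$, let
$$\mathcal A[A,B]=\{X\in\mathcal A\mid A\subseteq X\subseteq B\}.$$
We use two standard facts on polytopes. The second holds because $\mathcal A[A,B]$ corresponds to a face.

**(A1)** If $X\in\mathcal A$ does not maximize $c$, then $c(Y)>c(X)$ for some $Y$ adjacent to $X$.

**(A2)** Sets that are adjacent in $\mathcal A[A,B]$ are adjacent in $\mathcal A$.

### 2.2 Delta-matroids and minimal feasible sets

The base family of a matroid is a delta-matroid. If $(N,\mathcal F)$ is a delta-matroid, then so are every nonempty family $\mathcal F[A,B]$ and every *twisting* $\mathcal F\triangle S=\{F\triangle S\mid F\in\mathcal F\}$. Direct sums of delta-matroids are also delta-matroids.

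The next two lemmas are known (see [1, 2, 3]). We include the short proofs.

**Lemma 2.1.** *Adjacent feasible sets of a delta-matroid differ in at most two elements.*

*Proof.* Let $X,Y$ be the only maximizers of $c$, and suppose that $|X\triangle Y|\ge3$. For $v\in X\triangle Y$, put $g(v)=c(X\triangle\{v\})-c(X)$, and choose $u$ maximizing $|g(u)|$. Interchanging $X$ and $Y$ negates $g$, so we may assume $g(u)\ge0$. By (DM), some $Z=X\triangle\{u,v\}$ with $v\in X\triangle Y$ is feasible. Then $c(Z)\ge c(X)$ and $Z\ne X,Y$, a contradiction. □

**Lemma 2.2.** *For a delta-matroid $(N,\mathcal F)$, the following hold.*

(i) *The inclusion-minimal feasible sets all have the same size and form the base family of a matroid.*

(ii) *For $c:N\to\{0,\pm1\}$, a maximizer of $c$ can be found in polynomial time.*

(iii) *If $\mathcal F$ is closed under taking subsets, it is the independent set family of a matroid.*

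*Proof.* Let $X$ be feasible but not of minimum size. By (A1) and Lemma 2.1, there is a feasible $Y$ with $|Y|<|X|$ and $|X\triangle Y|\le2$. This forces $Y\subsetneq X$. Thus the minimal feasible sets are those of minimum size. If $X,Y$ are two such sets and $u\in X\setminus Y$, the element $v$ given by (DM) must lie in $Y\setminus X$. This is the base exchange axiom, which proves (i).

For (ii), start from the given feasible set and change at most two elements at a time, as long as $c$ increases. There are at most $|N|$ improvements. The final set is optimal by (A1) and Lemma 2.1.

For (iii), let $I,J\in\mathcal F$ with $|I|<|J|$. Applying (A1) and Lemma 2.1 to $\mathcal F[\emptyset,I\cup J]$ with unit weights gives a feasible proper superset of $I$ inside $I\cup J$. Hence $I\cup\{v\}\in\mathcal F$ for some $v\in J\setminus I$. □

## 3 Common sets of a matroid and a delta-matroid

Let $(E,\mathcal I)$ be a matroid with independent set family $\mathcal I$, and let $(E,\mathcal F)$ be a delta-matroid. We call the members of
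$$\mathcal S=\mathcal I\cap\mathcal F$$
*common sets*. Section 3.1 studies adjacency in $\mathcal S$, and Section 3.2 expresses matching problems in this form.

### 3.1 Adjacent common sets

Adjacent common sets may differ in many elements. Their sizes, however, are always close.

**Theorem 3.1.** *If $X$ and $Y$ are adjacent in $\mathcal S$, then $\bigl||X|-|Y|\bigr|\le2$.*

For $T\subseteq N$, we say that $\mathcal A\subseteq 2^N$ is *$T$-narrow* if any two adjacent members differ in at most two elements of $T$. A similar condition on edges underlies the valuated delta-matroids of Cheung *et al.* [7]. The following lemma is a weighted counterpart of the composition theorem of Bouchet and Cunningham [6].

**Lemma 3.2.** *Let $\mathcal A$ be $T$-narrow, and let $a,b\in T$ be distinct. Then*
$$\mathcal A'=\{A\in\mathcal A\mid a\in A\Leftrightarrow b\in A\}$$
*is $(T\setminus\{a,b\})$-narrow.*

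*Proof.* Partition $\mathcal A$ into classes $\mathcal A_\emptyset,\mathcal A_a,\mathcal A_b,\mathcal A_{ab}$ according to $A\cap\{a,b\}$. Let $X,Y$ be the only maximizers of $c$ in $\mathcal A'=\mathcal A_\emptyset\cup\mathcal A_{ab}$. If they lie in the same class, they are adjacent in $\mathcal A$ by (A2), and we are done. We are also done if $\mathcal A'=\mathcal A$. By symmetry, we may therefore assume that $X\in\mathcal A_\emptyset$, $Y\in\mathcal A_{ab}$, and $\mathcal A_a\ne\emptyset$.

From now on, we use only that $X$ and $Y$ are the unique maximizers of $c$ in their own classes. This survives a small perturbation of $c$, so we may assume that $\mathcal A_a$ also has a unique maximizer $Z$. Changing $c(a)$ or $c(b)$ does not change these three maximizers.

Adjust $c(a)$ so that $c(X)=c(Z)$. Then $X,Z$ are the only maximizers in
$$\mathcal A_\emptyset\cup\mathcal A_a=\mathcal A[\emptyset,N\setminus\{b\}],$$
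and hence are adjacent in $\mathcal A$. They differ in $a\in T$, so they differ in at most one element of $T\setminus\{a,b\}$.

Next, adjust $c(b)$ so that $c(Z)=c(Y)$. The same argument in $\mathcal A_a\cup\mathcal A_{ab}=\mathcal A[\{a\},N]$ shows that $Z,Y$ differ in at most one element of $T\setminus\{a,b\}$. Thus $X,Y$ differ in at most two such elements. □

*Proof of Theorem 3.1.* Let $X,Y$ be the only maximizers of $c$ in $\mathcal S$, where $|X|\le|Y|$. Take a copy $E'$ of $E$, and write $Z'$ for the copy of $Z\subseteq E$. Take also a new set $T$ of size $|Y|-|X|$. The family
$$\mathcal B=\{I'\cup D\mid I\in\mathcal I,\ D\subseteq T,\ |I|+|D|=|Y|\}$$
consists of the independent sets of size $|Y|$ in the direct sum of the copied matroid and the free matroid on $T$. It contains $Y'$, so it is the base family of a matroid.

The direct sum of $\mathcal F$ and $\mathcal B$ is a delta-matroid, and hence is $(E\cup E'\cup T)$-narrow by Lemma 2.1. Apply Lemma 3.2 successively to each element of $E$ and its copy. It follows that
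$$\{Z\cup Z'\cup D\mid Z\in\mathcal S,\ D\subseteq T,\ |Z|+|D|=|Y|\}$$
is $T$-narrow. Extend $c$ by zero on $E'\cup T$. Its only maximizers in this family are $X\cup X'\cup T$ and $Y\cup Y'$. Therefore $|T|\le2$. □

One consequence is that short augmentations exist when a common set is far from maximum cardinality. For matroid parity, bounds of this kind are due to Hamada and Iwata [12] in the linear case and to [11] in general.

**Corollary 3.3.** *If $X,Y\in\mathcal S$ and $|X|<|Y|$, there is $Z\in\mathcal S$ with $|Z|>|X|$ and*
$$|X\triangle Z|\le\frac{2|X\triangle Y|}{|Y|-|X|}.$$

*Proof.* Let $0<\gamma<(|Y|-|X|)/|X\triangle Y|$. The map $Z\mapsto|Z|-\gamma|X\triangle Z|$ is a weight function plus a constant, and it is larger at $Y$ than at $X$. By (A1) and Theorem 3.1, some $Z\in\mathcal S$ satisfies $\gamma|X\triangle Z|<|Z|-|X|\le2$. Since $\mathcal S$ is finite, the claim follows by letting $\gamma$ tend to its upper bound. □

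### 3.2 Constrained matching problems as intersections

**Example 3.1.** (bipartite delta-matroid matching) Let $G=(V^+,V^-;E)$ carry a matroid $(V^+,\mathcal I^+)$ and a delta-matroid $(V^-,\mathcal F^-)$. Write $\partial^\pm M=\partial M\cap V^\pm$. A matching $M$ is *feasible* if $\partial^+M\in\mathcal I^+$ and $\partial^-M\in\mathcal F^-$. The feasible matchings are the common members of
$$\begin{aligned}
\mathcal I&=\{M\subseteq E\mid |\partial^+M|=|M|,\ \partial^+M\in\mathcal I^+\},\\
\mathcal F&=\{M\subseteq E\mid |\partial^-M|=|M|,\ \partial^-M\in\mathcal F^-\}.
\end{aligned}$$
The first family is a matroid, obtained from $\mathcal I^+$ by deletion and parallel extension.

To verify (DM) for $\mathcal F$, let $M,M'\in\mathcal F$, and let $e\in M\triangle M'$ have end $u\in V^-$. If both sets cover $u$, they do so by distinct edges $e,f$, and $M\triangle\{e,f\}\in\mathcal F$. Otherwise $u\in\partial^-M\triangle\partial^-M'$, and (DM) for $\mathcal F^-$ gives a vertex $v$. For the unique edge $f$ of $M\cup M'$ at $v$, we again have $M\triangle\{e,f\}\in\mathcal F$.

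The family $\mathcal F$ is nonempty exactly when some member of $\mathcal F^-$ avoids the isolated vertices. By Lemma 2.2(ii), we can decide this and find a member of $\mathcal F$ if there is one. □

**Example 3.2.** (weighted matroid matching) Let $(V,E)$ be a graph with edge weights $w$ and a matroid on $V$. Put $V^+=V$ and $V^-=\{(e,v)\mid v\in e\in E\}$. Join $(e,v)$ to $v$ by an edge of weight $w(e)/2$. Let $\mathcal F^-$ consist of all unions of the pairs $\{(e,u),(e,v)\}$ with $e=uv$. The feasible matchings then correspond to the matroid matchings, with the same weights. □

**Example 3.3.** (a long exchange) Consider the path $v_0,u_1,v_1,\dots,v_{m-1},u_m$, with $u_i\in V^+$ and $v_i\in V^-$. Take the free matroid on $V^+$ and $\mathcal F^-=\{V^-\setminus\{v_0\},V^-\}$. Give $v_0u_1$ a large weight $W$, each $u_iv_i$ weight one, and the other edges weight zero.

The edges $u_iv_i$ form the best feasible matching of minimum size, with weight $m-1$. The only better feasible matching has weight $W$ and is disjoint from it. Thus improving exchanges of bounded size guarantee no positive ratio, even from this starting point. □

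## 4 Weighted intersection of a matroid and a delta-matroid

In this section we prove the following theorem. Put $n=|E|\ge1$ and $w^+(e)=\max\{w(e),0\}$.

**Theorem 4.1.** *Let $(E,\mathcal I)$ be a matroid given by an independence oracle, and let $(E,\mathcal F)$ be a delta-matroid given by a membership oracle and one feasible set. Let $w:E\to\mathbb Q$, and let $k\ge2$ be an integer. There is a deterministic algorithm that either reports correctly that $\mathcal S=\emptyset$, or finds $\tilde w:E\to\mathbb Q$ with*
$$|\tilde w(e)-w(e)|\le w^+(e)/k\qquad(e\in E)$$
*and a set $X$ maximizing $\tilde w$ over $\mathcal S$. Its running time is $(n+1)^{2k}$ times a polynomial in the input length, and it makes $(n+1)^{2k+O(1)}$ oracle calls.*

For every $Y\in\mathcal S$, the inequality $\tilde w(X)\ge\tilde w(Y)$ implies
$$w(X)\ge w(Y)-\frac{w^+(X\triangle Y)}{k}.\tag{1}$$
If $w\ge0$, then $w^+(X\triangle Y)\le w(X)+w(Y)$, and hence
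$$w(X)\ge\frac{k-1}{k+1}\,w(Y).\tag{2}$$

### 4.1 Completion via matroid intersection

For $J\subseteq H\subseteq E$, let
$$\mathcal F_{H,J}=\{F\in\mathcal F\mid F\cap H=J\}=\mathcal F[J,J\cup(E\setminus H)],$$
and let $\mathcal B_{H,J}$ be the family of its inclusion-minimal members. If $\mathcal B_{H,J}\cap\mathcal I$ is nonempty, choose a member $Y_{H,J}$ of maximum $w$-weight. We call it the *completion* of $J$ with respect to $H$.

**Lemma 4.2.** *The following hold.*

(i) *In polynomial time, we can compute $Y_{H,J}$ or decide that it does not exist.*

(ii) *Let $c:E\to\mathbb R$ and $\nu\in\mathbb R$ satisfy $c(e)=w(e)-\nu<0$ for all $e\notin H$. If $Y$ maximizes $c$ over $\mathcal S$ and $J=Y\cap H$, then $Y_{H,J}$ exists, has size $|Y|$, and also maximizes $c$.*

*Proof.* For (i), we use Lemma 2.2(ii) repeatedly. Maximizing $|F\cap J|-|F\cap(H\setminus J)|$ over $\mathcal F$ either finds a member of $\mathcal F_{H,J}$ or shows that there is none. In the former case, minimizing cardinality over $\mathcal F_{H,J}$ gives a member of $\mathcal B_{H,J}$, say of size $r$.

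By Lemma 2.2(i), $\mathcal B_{H,J}$ consists of the members of $\mathcal F_{H,J}$ of size $r$, and it is the base family of a matroid. We can test a set $I$ for independence in this matroid by maximizing $|B\cap I|$ over $B\in\mathcal B_{H,J}$. It remains to find a maximum weight set of size $r$ that is independent both in this matroid and in $(E,\mathcal I)$. This is weighted matroid intersection, which is solvable in polynomial time with independence oracles [19, Chapter 41].

For (ii), a proper subset of $Y$ in $\mathcal F_{H,J}$ would be independent and would have larger $c$-weight. Hence $Y\in\mathcal B_{H,J}\cap\mathcal I$. All members of $\mathcal B_{H,J}$ have the same size and the same intersection with $H$, so $c(B)-w(B)$ is constant on this family. Therefore $c(Y_{H,J})\ge c(Y)$. □

### 4.2 Algorithm via parametric weights

The algorithm maintains a price $\mu\ge0$, a weight function $c$, and a common set $X$ with the following properties.

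**(P1)** $X$ maximizes $c$ over $\mathcal S$.

**(P2)** $|c(e)+\mu-w(e)|\le\max\{w(e)-\mu,0\}/k$ for all $e\in E$.

**Step 0.** Set $\mu=1+\max_e w^+(e)$ and $c(e)=w(e)-\mu$ for all $e$. If $Y_{\emptyset,\emptyset}$ does not exist, report $\mathcal S=\emptyset$ and stop. Otherwise set $X=Y_{\emptyset,\emptyset}$.

**Step 1.** If $\mu=0$, return $X$ and $\tilde w=c$. Otherwise put
$$H=\{e\mid w(e)\ge\mu\},\qquad \bar\tau=\mu-\max\bigl(\{0\}\cup\{w(e)\mid e\notin H\}\bigr),$$
$$d(e)=\begin{cases}1+1/k&(e\in H\cap X),\\ 1-1/k&(e\in H\setminus X),\\ 1&(e\notin H).\end{cases}$$

**Step 2.** For every $J\subseteq H$ with $|J\triangle(X\cap H)|<2k$, compute $Y_{H,J}$ if it exists. Call it a *candidate* if $d(Y_{H,J})>d(X)$. For any common set $Y$ with $d(Y)>d(X)$, write
$$t(Y)=\frac{c(X)-c(Y)}{d(Y)-d(X)}.$$
Let $\tau$ be the minimum of $\bar\tau$ and the values $t(Y)$ of all candidates.

**Step 3.** If some candidate has $t(Y)=\tau$, replace $X$ by one such candidate. In either case, replace $c$ by $c+\tau d$ and $\mu$ by $\mu-\tau$. Go to Step 1.

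The direction $d$ is chosen so that every $Y\subseteq E$ satisfies
$$d(Y)-d(X)=|Y|-|X|-\frac{|(X\triangle Y)\cap H|}{k}.\tag{3}$$

**Lemma 4.3.** *Step 0 reports $\mathcal S=\emptyset$ exactly when this is true. Otherwise (P1) and (P2) hold whenever Step 1 is reached.*

*Proof.* In Step 0, $c$ is negative everywhere. If $\mathcal S\neq\emptyset$, Lemma 4.2(ii) with $H=\emptyset$ shows that $Y_{\emptyset,\emptyset}$ exists and satisfies (P1). If $\mathcal S=\emptyset$, no completion exists. Initially, both sides of (P2) are zero.

Assume that both properties hold at the start of an iteration. Then $0\le\tau\le\bar\tau\le\mu$. For $e\notin H$, (P2) gives $c(e)+\mu=w(e)$, and the update preserves this equality. For $e\in H$, the value $c(e)+\mu$ changes by $\pm\tau/k$, while the right-hand side of (P2) increases by $\tau/k$. Thus (P2) is preserved.

A candidate chosen in Step 3 ties with the old $X$ under $c+\tau d$. To prove (P1), it therefore suffices to show that the old $X$ maximizes $c+\tau d$.

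Suppose not. By (A1), some set adjacent to $X$ has larger $(c+\tau d)$-weight. Since $X$ maximizes $c$, that set has larger $d$-weight, and its $t$-value is less than $\tau$. Among all sets $Y$ adjacent to $X$ with $d(Y)>d(X)$, choose one minimizing $t_0=t(Y)$. Then $0\le t_0<\tau$.

Put $c_0=c+t_0d$. By the choice of $t_0$, no set adjacent to $X$ has larger $c_0$-weight than $X$. Hence $X$ maximizes $c_0$ by (A1), and so does $Y$. Moreover, (3) and Theorem 3.1 give
$$|(X\triangle Y)\cap H|<k(|Y|-|X|)\le2k.$$
Thus $J=Y\cap H$ is examined in Step 2.

Since $t_0<\bar\tau$, we have
$$c_0(e)=w(e)-(\mu-t_0)<0\qquad(e\notin H).$$
By Lemma 4.2(ii), $Z=Y_{H,J}$ exists and maximizes $c_0$. It also satisfies $|Z|=|Y|$ and $Z\cap H=Y\cap H$, so $d(Z)=d(Y)>d(X)$ by (3). Hence $Z$ is a candidate with $t(Z)=t_0<\tau$. This contradicts the definition of $\tau$. □

*Proof of Theorem 4.1.* At $\mu=0$, properties (P1) and (P2) are the required conclusions. It remains to bound the running time.

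By (3), every candidate has more elements than $X$. Hence $X$ is replaced at most $n$ times. In any other iteration $\tau=\bar\tau$, after which either $\mu=0$ or $H$ gains an element. Since $H$ never loses an element, there are at most $2n+1$ iterations. Each computes at most $(n+1)^{2k-1}$ completions.

Finally, scale $w$ to be integral. For a candidate $Y$, we have $d(Y)-d(X)=p/k$ for an integer $p$ with $1\le p\le kn$. Each iteration therefore multiplies a common denominator of $c$ and $\mu$ by at most $kn$. The price only decreases, and the magnitude of $c$ is bounded by (P2). Thus all numbers have polynomial length. □

## 5 Bipartite delta-matroid matching

Let $G=(V^+,V^-;E)$ be a bipartite graph with an arbitrary delta-matroid on $V^-$. Section 5.1 treats a matroid on $V^+$, and Section 5.2 treats all other delta-matroids on $V^+$.

### 5.1 Matroid constraints on the other vertex side

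**Theorem 5.1.** *Suppose that the matroid on $V^+$ is given by an independence oracle, and the delta-matroid on $V^-$ by a membership oracle and one feasible set. For nonnegative rational edge weights and $0<\varepsilon<1$, we can deterministically find a feasible matching of weight at least $1-\varepsilon$ times the optimum, or decide that no feasible matching exists. The running time is $(|E|+1)^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Apply Theorem 4.1 to Example 3.1 with $k=\lceil2/\varepsilon\rceil$, and use (2). □

Our lower bounds hide one feasible set from the algorithm, as in [13, 18]. The delta-matroids in part (i) below appear in Funk, Mayhew, and Noble [9]. In all lower bounds, algorithms may be randomized and must succeed with probability at least $2/3$. We count their expected number of membership queries.

**Lemma 5.2.** *The following hold.*

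(i) *A family of subsets of $N$ that contains all sets of even size, or all sets of odd size, satisfies (DM).*

(ii) *Consider instances that differ only in their membership oracle, which describes either $\mathcal F_0$ or $\mathcal F_0\cup\{T\}$ for some $T\in\mathcal T$. Suppose that, for each $T\in\mathcal T$, no output is acceptable for both $\mathcal F_0$ and $\mathcal F_0\cup\{T\}$. Then every algorithm makes at least $|\mathcal T|/3$ queries on $\mathcal F_0$.*

*Proof.* For (i), take $F,F'$ in the family and $u\in F\triangle F'$. If $F\triangle\{u\}$ has the specified parity or equals $F'$, choose $v=u$. Otherwise there is $v\in(F\triangle F')\setminus\{u\}$, and $F\triangle\{u,v\}$ has the specified parity.

For (ii), the runs on $\mathcal F_0$ and $\mathcal F_0\cup\{T\}$ with the same random bits agree unless $T$ is queried. Hence the run on $\mathcal F_0$ queries $T$ with probability at least $1/3$. Summing over $T$ gives the bound. □

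The exponent in Theorem 5.1 has optimal order already for matroid matching [11, 13, 18]. The next proposition shows that this remains true without any matroid constraint.

**Proposition 5.3.** *Let $q\le m$ be an odd positive integer, and let $\varepsilon<1/q$. A $(1-\varepsilon)$-approximation on instances with $|V^+|=q$ and $|V^-|=m$ requires $\binom mq/3$ queries, even with unit weights and the free matroid on $V^+$.*

*Proof.* Take the complete bipartite graph. Let $\mathcal F_0$ consist of the even subsets of $V^-$, and let $\mathcal T$ consist of its $q$-element subsets. For $\mathcal F_0$, every feasible matching has even size. For $\mathcal F_0\cup\{T\}$, the algorithm must return a matching of size $q$. The claim follows from Lemma 5.2. □

### 5.2 Non-matroid constraints on the other vertex side

**Theorem 5.4.** *Fix a delta-matroid $(U,\mathcal G)$ such that $\mathcal G$ is not the independent set family of a matroid. Let the constraint on $V^+$ be the direct sum of $m$ copies of $(U,\mathcal G)$. On graphs with $O(m)$ vertices and weights in $\{0,1\}$, any positive approximation ratio requires $2^{m-1}/3$ queries to the delta-matroid on $V^-$. This holds even if a feasible matching is supplied.*

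*Proof.* By Lemma 2.2(iii), there are $F\in\mathcal G$ and $u\in F$ with $F\setminus\{u\}\notin\mathcal G$. In each of the $m$ copies, give every element of $F\setminus\{u\}$ a private neighbor in $V^-$. Let $C$ be the set of these neighbors. Join the $i$th copy $u_i$ of $u$ to two further vertices $a_i,b_i\in V^-$. The remaining vertices of $V^+$ are isolated. The edge $u_1b_1$ has weight one, and all other edges have weight zero.

Put $A_0=\{a_1,\dots,a_m\}$ and
$$\mathcal F_0=\{C\cup A\mid A\subseteq V^-\setminus C,\ |A|\not\equiv m\ (\mathrm{mod}\ 2)\}\cup\{C\cup A_0\}.$$
Let $\mathcal T$ consist of the $2^{m-1}$ sets $C\cup A$ such that $A$ contains $b_1$ and exactly one vertex of each pair $\{a_i,b_i\}$. By Lemma 5.2(i), applied on $V^-\setminus C$, the families $\mathcal F_0$ and $\mathcal F_0\cup\{T\}$ are delta-matroids.

A feasible matching covers $C$, and hence every copy of $F\setminus\{u\}$. Since this set is not in $\mathcal G$, the matching must also cover every $u_i$. It therefore covers exactly $m$ vertices of $V^-\setminus C$.

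Consequently, the only feasible matching for $\mathcal F_0$ is the one covering $C\cup A_0$. It has weight zero, and we supply it in all instances. For $\mathcal F_0\cup\{T\}$, there is also a feasible matching of weight one. Lemma 5.2(ii) completes the proof. □

**Remark 5.5.** Theorem 5.1 does not extend automatically to master/slave constraints with components of three vertices. Contrary to a remark in [14, Section 6], these can fail to be delta-matroids even when the precedence graph is not complete. The directed path $a\to b\to c$ gives $\{\emptyset,\{c\},\{b,c\},\{a,b,c\}\}$, which violates (DM) for $F=\emptyset$, $F'=\{a,b,c\}$, and $u=a$.

## 6 Related problems on two delta-matroids

Let $(V,\mathcal F_1)$ and $(V,\mathcal F_2)$ be delta-matroids, each given by a membership oracle and one feasible set. Table 1 places the results of this section beside the preceding ones.

**Table 1:** Approximability in the oracle model, for nonnegative weights unless stated otherwise

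| Problem | Approximability |
|---|---|
| Intersection of a matroid and a delta-matroid | PTAS (Theorem 4.1) |
| Bipartite matching, matroid on $V^+$ | PTAS (Theorem 5.1) |
| Bipartite matching, copies of a non-matroid on $V^+$ | no positive ratio (Theorem 5.4) |
| Delta-covering | PTAS (Theorem 6.1) |
| Intersection of two delta-matroids, unit weights | no positive ratio (Proposition 6.2); bicriteria scheme for feasible instances (Theorem 6.3) |

The *delta-covering problem* [5] asks for $F_1\in\mathcal F_1$ and $F_2\in\mathcal F_2$ maximizing $|F_1\triangle F_2|$. It contains matroid parity, and Geelen, Iwata, and Murota [10] solved it for linear delta-matroids. Since Theorem 4.1 allows negative weights, it yields an approximation scheme for the weighted version with arbitrary delta-matroids.

**Theorem 6.1.** *For nonnegative rational weights $w$ on $V$, the problem of maximizing $w(F_1\triangle F_2)$ over $F_1\in\mathcal F_1$ and $F_2\in\mathcal F_2$ has a deterministic PTAS making $(|V|+1)^{O(1/\varepsilon)}$ oracle calls.*

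*Proof.* Let $V^-$ consist of two copies of $V$, carrying the direct sum of $\mathcal F_1$ and $\mathcal F_2$. For each $v\in V$, form a gadget on its copies $v_1,v_2$ as follows. Join both to a common new vertex by edges of weight $w(v)$. Join each to a private new vertex by an edge of weight $-w(v)$. The new vertices form $V^+$ and carry the free matroid. Denote the edge weights by $\omega$.

For a matching with end sets $(F_1,F_2)$ in $V^-$, the gadget of $v$ contributes at most $w(v)$ if $v\in F_1\triangle F_2$, and at most zero otherwise. In each case the bound can be attained.

Let $M$ be the output of Theorem 4.1, with end sets $(X_1,X_2)$. Let $(Y_1,Y_2)$ be an optimal pair, of value $\mathrm{OPT}$, and put $U=(X_1\triangle Y_1)\cup(X_2\triangle Y_2)$. Since
$$U\subseteq(X_1\triangle X_2)\cup(Y_1\triangle X_2)\cup(Y_1\triangle Y_2),$$
we have $w(U)\le3\,\mathrm{OPT}$.

Choose a matching $M^*$ with end sets $(Y_1,Y_2)$ that agrees with $M$ in the gadgets outside $U$ and attains the above bounds in the gadgets of $U$. By (1),
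$$\mathrm{OPT}-w(X_1\triangle X_2)\le\omega(M^*)-\omega(M)\le\frac{2w(U)}k\le\frac6k\,\mathrm{OPT}.$$
It suffices to take $k=\lceil6/\varepsilon\rceil$. □

We next consider finding a largest member of $\mathcal F_1\cap\mathcal F_2$. The sets $\partial M$, where $M$ ranges over the matchings of a graph, form a delta-matroid [4]. Hence this problem contains delta-matroid matching in arbitrary graphs.

**Proposition 6.2.** *Any positive approximation ratio for cardinality delta-matroid matching on $2m$ vertices requires $(2^m-1)/3$ queries, even if the empty set is feasible.*

*Proof.* Let the graph consist of $m$ disjoint edges. Let $\mathcal F_0$ consist of the empty set and all sets of odd size, and let $\mathcal T$ consist of the nonempty unions of edges. Only the empty matching is feasible for $\mathcal F_0$, whereas each $\mathcal F_0\cup\{T\}$ admits a nonempty one. Apply Lemma 5.2. □

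This obstruction disappears if the constraint may be violated on a small fraction of the solution.

**Theorem 6.3.** *Suppose that $\mathcal F_1\cap\mathcal F_2$ is nonempty, and let $s$ be the maximum size of its members. For an integer $p\ge2$, we can find in $(|V|+1)^{O(p^2)}$ time sets $X_1\in\mathcal F_1$ and $X_2\in\mathcal F_2$ such that*
$$X_1\subseteq X_2,\qquad |X_1|\ge\frac{p-1}{p+1}\,s,\qquad |X_2\setminus X_1|\le\frac{|X_1|}{p-1}.$$

*Proof.* On two copies of $V$, take the direct sum of $\mathcal F_1$ and $\mathcal F_2\triangle V$. Take also the partition matroid that allows at most one copy of each element. The common sets correspond to pairs $X_1\subseteq X_2$ with $X_i\in\mathcal F_i$, where the second copy holds $V\setminus X_2$.

Give weight $p+1$ to each element of the first copy and weight $p$ to each element of the second. With $x=|X_1|$ and $z=|X_2\setminus X_1|$, a pair has weight $p|V|+x-pz$.

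Apply Theorem 4.1 with $k=2p(p+1)$. Compare its output with the pair $(Y,Y)$, where $Y\in\mathcal F_1\cap\mathcal F_2$ has size $s$. The two common sets differ in at most $2x+z+2s$ elements, so (1) gives
$$x-pz\ge s-\frac{2x+z+2s}{2p}.$$
Equivalently,
$$(p+1)x\ge(p-1)s+\left(p^2-\tfrac12\right)z.$$
Both terms on the right are nonnegative, and the two claimed bounds follow. □

In particular, suppose that an instance of delta-matroid matching has a solution. For every fixed $\varepsilon>0$, we can find in polynomial time a matching $M$ of at least $1-\varepsilon$ times the optimal size such that $\partial M$ becomes feasible after at most $\varepsilon|\partial M|$ vertices are added.
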